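\documentclass[twoside,onecolumn,10pt]{article}
\usepackage{latexsym,amssymb,amsmath,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathscr R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Herm}[1]{{\mathbb C}_{\rm H}^{#1}}
\newcommand{\leM}{\leqslant^{-}}
\newcommand{\leL}{\leqslant^{\rm L}}
\newcommand{\geL}{\geqslant^{\rm L}}
\newcommand{\cp}[1]{A\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newenvironment{proof}{\noindent{\bf Proof}\ \,}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\Large Equality of the shorted matrices in the minus and L\"owner partial orderings by a single congruence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} A Hermitian matrix $Z$ lies below a Hermitian matrix $A$ in the minus ordering when ${\rm rank}(A-Z)={\rm rank}(A)-{\rm rank}(Z)$, and in the L\"owner ordering when $A-Z$ is nonnegative definite. Tian solved both inequalities for $Z=BXB^*$, and proved that the two resulting shorted matrices coincide whenever the L\"owner inequality is solvable. We give a short proof of this theorem from Sylvester's law of inertia. One block diagonalization yields the existence and uniqueness of both shorted matrices, their two closed forms, and their equality. We also give self-contained proofs of Tian's general solutions and of his rank and inertia formulas.

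\medskip
\noindent{\bf Mathematics Subject Classifications:} 15A09; 15A24; 15A45; 15B57

\medskip
\noindent{\bf Keywords:} Shorted matrix; minus partial ordering; L\"owner partial ordering; congruence; Schur complement; rank; inertia
}

\section{Introduction}

We write $\C^{m\times n}$ for the complex $m\times n$ matrices and $\Herm{m}$ for the Hermitian matrices of order $m$. A matrix $G$ has conjugate transpose $G^*$, rank $r(G)$, range $\R(G)$ and null space $\ker G$. Its Moore--Penrose inverse $G^\dag$ is determined by requiring that $GG^\dag G=G$, that $G^\dag GG^\dag=G^\dag$, and that $GG^\dag$ and $G^\dag G$ be Hermitian. Thus $E_G=I-GG^\dag$ and $F_G=I-G^\dag G$ project orthogonally onto $\ker G^*$ and $\ker G$. For Hermitian $G$, the numbers of positive and negative eigenvalues are $i_+(G)$ and $i_-(G)$, and their sum is $r(G)$.

\begin{definition}
{\rm Let $A,Z\in\Herm{m}$.
\begin{enumerate}
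\item[(a)] The minus ordering $Z\leM A$ means that $r(A-Z)=r(A)-r(Z)$.
\item[(b)] The L\"owner ordering $Z\leL A$ means that $i_-(A-Z)=0$, that is, $A-Z=YY^*$ for some $Y$.
\end{enumerate}}
\end{definition}

Fix $A\in\Herm{m}$ and $B\in\C^{m\times n}$, and put $E=E_B$. The matrix $A$ may be singular and indefinite. Tian \cite{T} studied the inequalities
\begin{align}
BXB^*&\leM A, \label{minus}\\
BXB^*&\leL A \label{low}
\end{align}
in the unknown $X\in\Herm{n}$. Their left-hand side runs through
\[
{\cal S}=\{\,Z\in\Herm{m}\mid \R(Z)\subseteq\R(B)\,\}=\{\,Z\in\Herm{m}\mid EZ=ZE=0\,\},
\]
since each $Z\in{\cal S}$ is obtained from $X=B^\dag Z(B^\dag)^*$. Set
\[
{\cal S}_1=\{\,Z\in{\cal S}\mid Z\leM A\,\},\qquad
{\cal S}_2=\{\,Z\in{\cal S}\mid Z\leL A\,\}.
\]
A member of ${\cal S}_1$ of largest rank is a shorted matrix $\phi^-(A\,|\,B)$ in the minus ordering. The $\leL$-greatest member of ${\cal S}_2$ is the shorted matrix $\phi^{\rm L}(A\,|\,B)$ in the L\"owner ordering. The main theorem of \cite{T}, its Theorem 5.1, asserts that if (\ref{low}) is solvable, then
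\begin{equation}
\phi^-(A\,|\,B)=\phi^{\rm L}(A\,|\,B). \label{main}
\end{equation}
The proof there finds a closed form for each side by solving linear and quadratic matrix equations. A chain of block rank computations then shows that the two forms have zero difference.

Each side of (\ref{main}) has its own literature. The L\"owner maximum is due to Krein \cite{Kr}, Anderson \cite{An} and Anderson and Trapp \cite{AT} for nonnegative definite $A$. For Hermitian $A$, see Massey and Stojanoff \cite{MSt} and Contino, Maestripieri and Marcantognini \cite[Proposition 3.3]{CMM}; the latter proof uses a block positivity criterion and reduces to the nonnegative definite case. The maximality of the Schur complement in the minus ordering is due to Mitra \cite{Mi}. The shortest proof of it that we know is that of Antezana, Corach and Stojanoff \cite[Theorem 4.15]{ACS}, which rests on descriptions of both the Schur complement and the minus ordering by oblique projectors; see also \cite{CGM}, and see \cite{Ca} for a comparison of the descriptions of Schur complements. Together these two maximality theorems give another proof of (\ref{main}), though not of Tian's closed form for its left-hand side.

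The proof in this note replaces the two maximality arguments and the comparison of closed forms by one computation, (\ref{blocks}). It needs no positivity criterion for block matrices, no characterization of the minus ordering and no solution of a matrix equation. The underlying ideas are classical. The decomposition of $\C^m$ that we use is complementability in the sense of Ando \cite{Ando}, in the form found in \cite{CMS} and \cite[Proposition 3.3]{ACS}. Identity (\ref{sum}) is Khatri's lemma \cite{Kh} when $A$ is positive definite, and (\ref{add}) is a form of Haynsworth's inertia additivity \cite{CHM,Ha}. The simplification consists in reading both identities off one congruence, and both orderings off the second identity.

Section 2 contains this congruence. Sections 3 and 4 recover Theorems 3.2 and 4.1 of \cite{T}, which solve (\ref{minus}) and (\ref{low}). Section 5 proves (\ref{main}). That proof uses only Lemmas \ref{syl} and \ref{key}, and can be read directly after them.

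\section{Preliminary results}

We use Sylvester's law of inertia in its rectangular form.

\begin{lemma}\label{syl}
If $G\in\Herm{m}$ and $T\in\C^{m\times k}$, then $i_\pm(T^*GT)\leqslant i_\pm(G)$. If $T$ has full row rank, then equality holds, and so $T^*GT=0$ only for $G=0$.
\end{lemma}

\begin{proof}
A subspace on which $\pm T^*GT$ is positive definite is mapped injectively by $T$ to one on which $\pm G$ is positive definite. If $TR=I$, then $G=R^*(T^*GT)R$ gives the reverse inequality.
\end{proof}

For any matrix $W$ with $m$ rows, define the Hermitian matrix
\begin{equation}
\cp{W}=AW(W^*AW)^\dag W^*A,\quad\text{so that}\quad W^*\cp{W}W=W^*AW. \label{comp}
\end{equation}
Let $H=[\,B,\,-A\,]$, and let $J$ and $N$ consist of the first $n$ and the last $m$ rows of $F_H$. The columns of $F_H$ span the space of pairs $(y,x)$ with $By=Ax$. Hence
\begin{equation}
BJ=AN,\qquad \R(N)=\{\,x\mid Ax\in\R(B)\,\}=\ker(EA). \label{N}
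\end{equation}
The formulas of \cite{T} are written in terms of $\widehat I_n=[\,I_n,\,0\,]$ and $\widehat B=[\,B,\,0\,]$. They turn into ours on substituting
\begin{equation}
\widehat I_nF_H=J,\qquad \widehat BF_H=AN,\qquad F_H\widehat B^*A^\dag\widehat BF_H=N^*AN. \label{dict}
\end{equation}
In particular, the closed forms given there for $\phi^-(A\,|\,B)$ and $\phi^{\rm L}(A\,|\,B)$ are $\cp{N}$ and $A-\cp{E}$.

\begin{lemma}\label{key}
\begin{enumerate}
\item[{\rm(a)}] If {\rm(\ref{low})} is solvable, then $EAE\geL0$ and $r(EAE)=r(EA)$.
\item[{\rm(b)}] If $r(EAE)=r(EA)$, then $\cp{N}\in{\cal S}$ and
\begin{align}
A&=\cp{E}+\cp{N}, \label{sum}\\
i_\pm(A-Z)&=i_\pm(EAE)+i_\pm(\cp{N}-Z)\quad\text{for all } Z\in{\cal S}. \label{add}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $A-BXB^*=YY^*$, then $EA=EYY^*$ and $EAE=(EY)(EY)^*\geL0$. So $r(EA)\leqslant r(EY)=r(EAE)\leqslant r(EA)$.

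(b) By hypothesis, for each $x$ there is a $y$ with $EAx=EAEy$, that is, with $x-Ey\in\R(N)$. So $T=[\,E,\,N\,]$ has full row rank. From $EAN=0$ we get $E\cp{N}=0$ and $\cp{E}N=0$; in particular $\cp{N}\in{\cal S}$. For $Z\in{\cal S}$ put $\Delta=N^*(A-Z)N$. Then $EZ=0$ and (\ref{comp}) give
\begin{equation}
\begin{aligned}
T^*(A-Z)\,T&=\diag(EAE,\ \Delta),\\
T^*(\cp{N}-Z)\,T&=\diag(0,\ \Delta),\\
T^*\cp{E}\,T&=\diag(EAE,\ 0).
\end{aligned}\label{blocks}
\end{equation}
Now apply Lemma \ref{syl}. The first line is the sum of the other two, which proves (\ref{sum}). Comparing the inertias in the first two lines proves (\ref{add}).
\end{proof}

The next two lemmas are known, and are needed only in Sections 3 and 4. For the first, see \cite{CC,Ma}.

\begin{lemma}\label{border}
Let $G\in\Herm{m}$ and $C\in\C^{m\times k}$, and let $K$ be a matrix with $\R(K)=\ker C^*$. Then
\[
i_\pm\begin{bmatrix}G&C\\ C^*&0\end{bmatrix}=r(C)+i_\pm(K^*GK).
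\]
\end{lemma}

\begin{proof}
Put $s=r(C)$. Change bases in $\C^m$ and $\C^k$ so that $x^*Cy=x_1^*y_1$, where $x=(x_1,x_2)$, $y=(y_1,y_2)$ and $x_1,y_1\in\C^s$. Let $G_{ij}$ be the blocks of the form $x^*Gx$ in these coordinates. The subspace $x_1=0$ is $\ker C^*$, so $i_\pm(G_{22})=i_\pm(K^*GK)$ by Lemma \ref{syl}. Replacing the variable $y_1$ by $z=y_1+\frac12G_{11}x_1+G_{12}x_2$ gives
\[
x^*Gx+2\re x^*Cy=x_2^*G_{22}x_2+\tfrac12\|x_1+z\|^2-\tfrac12\|x_1-z\|^2 .
\]
The last two terms contribute $s$ positive and $s$ negative squares.
\end{proof}

Write $M=\begin{bmatrix}A&B\\ B^*&0\end{bmatrix}$. Lemma \ref{border}, and the rank--nullity theorem for $E$ acting on $\R[\,A,\,B\,]$, give
\begin{equation}
i_\pm(M)=r(B)+i_\pm(EAE),\qquad r[\,A,\,B\,]=r(B)+r(EA). \label{M}
\end{equation}

\begin{lemma}\label{hom}
The Hermitian solutions of $BYB^*=0$ are the matrices $V-B^\dag BVB^\dag B$ with $V\in\Herm{n}$. They are also the matrices $F_BV+V^*F_B$ with $V\in\C^{n\times n}$.
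\end{lemma}

\begin{proof}
Both families consist of solutions, because $BF_B=0$. A solution $Y$ satisfies $B^\dag BYB^\dag B=0$, that is, $Y=F_BY+YF_B-F_BYF_B$. It arises from $V=Y$ in the first family and from $V=Y-\frac12YF_B$ in the second.
\end{proof}

\section{Hermitian solutions of $BXB^*\leM A$}

This section needs no hypothesis on $A$ and $B$. We begin with a Hermitian version of the description of rank subtractivity by Cline and Funderlic \cite{CF}; compare \cite{MS}.

\begin{lemma}\label{sub}
\begin{enumerate}
\item[{\rm(a)}] If $Z\in\Herm{m}$ and $Z\leM A$, then $Z=AW=\cp{W}$ for some $W\in\C^{m\times m}$.
\item[{\rm(b)}] Every matrix $Z=\cp{W}$ satisfies $Z\leM A$ and
\[
i_\pm(Z)=i_\pm(W^*AW),\qquad i_\pm(A-Z)=i_\pm(A)-i_\pm(Z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\R(A)\subseteq\R(Z)+\R(A-Z)$ and $r(A)=r(Z)+r(A-Z)$. So the sum is direct and equals $\R(A)$, and $Z=AW$ for some $W$. The columns of $(A-Z)W=Z(I-W)$ lie in both summands, so $ZW=Z$. Hence $W^*AW=W^*Z=Z$ and $\cp{W}=ZZ^\dag Z=Z$.

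(b) By (\ref{comp}) and Lemma \ref{syl},
\[
i_\pm(W^*AW)\leqslant i_\pm(Z)\leqslant i_\pm\big((W^*AW)^\dag\big)=i_\pm(W^*AW).
\]
The matrix $P=W(W^*AW)^\dag W^*A$ satisfies $AP=P^*A=P^*AP=Z$. Therefore
\[
[\,P,\,I-P\,]^*A\,[\,P,\,I-P\,]=\diag(Z,\ A-Z).
\]
As $[\,P,\,I-P\,]$ has full row rank, $i_\pm(A)=i_\pm(Z)+i_\pm(A-Z)$. Summing over the two signs gives $Z\leM A$.
\end{proof}

\begin{theorem}\label{T3}
\begin{enumerate}
\item[{\rm(a)}] The Hermitian solutions of {\rm(\ref{minus})} are exactly the matrices
\begin{equation}
X=JU(U^*N^*ANU)^\dag U^*J^*+V-B^\dag BVB^\dag B, \label{X1}
\end{equation}
with $U\in\C^{(m+n)\times(m+n)}$ and $V\in\Herm{n}$.
\item[{\rm(b)}] The set ${\cal S}_1$ consists of the matrices $\cp{NU}$ with $U$ as in {\rm(a)}, and
\begin{align}
\max_{Z\in{\cal S}_1}i_\pm(Z)&=i_\mp(M)+i_\pm(A)-r[\,A,\,B\,], \label{e1}\\
\max_{Z\in{\cal S}_1}r(Z)&=r(M)+r(A)-2r[\,A,\,B\,], \label{e2}\\
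\min_{Z\in{\cal S}_1}i_\pm(A-Z)&=r[\,A,\,B\,]-i_\mp(M), \label{e3}\\
\min_{Z\in{\cal S}_1}r(A-Z)&=2r[\,A,\,B\,]-r(M). \label{e4}
\end{align}
All these extrema are attained at $\cp{N}$, which is therefore a shorted matrix in the minus ordering.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $\cp{NU}$ lies in ${\cal S}_1$, by Lemma \ref{sub}(b) and $EAN=0$. Conversely, write $Z\in{\cal S}_1$ as $Z=AW=\cp{W}$ by Lemma \ref{sub}(a). Then $EAW=0$, so (\ref{N}) gives $[\,W,\,0\,]=NU$ for some $U$ of order $m+n$. Appending zero columns to $W$ does not change $\cp{W}$, so $Z=\cp{NU}$. Since $BJ=AN$, the map $X\mapsto BXB^*$ sends the first term of (\ref{X1}) to $\cp{NU}$. Thus (a) follows from Lemma \ref{hom}.

Next, $i_\pm(\cp{NU})=i_\pm(U^*N^*ANU)\leqslant i_\pm(N^*AN)$, with equality for both signs at $U=I$. To evaluate this bound, consider the identity of forms in $(x,y)$
\[
x^*Ax+2\re x^*AEy=(x+Ey)^*A(x+Ey)-y^*EAEy .
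\]
Take inertias, using Lemma \ref{border} with $C=AE$ and $K=N$ on the left:
\[
r(EA)+i_\pm(N^*AN)=i_\pm(A)+i_\mp(EAE).
\]
By (\ref{M}), this proves (\ref{e1}). Lemma \ref{sub}(b) then gives (\ref{e3}), and summing over the signs gives (\ref{e2}) and (\ref{e4}).
\end{proof}

\section{Hermitian solutions of $BXB^*\leL A$}

For the L\"owner inequality we use the negative inertias in (\ref{add}).

\begin{theorem}\label{T4}
Put $\Phi=A-AE(EAE)^\dag EA$.
\begin{enumerate}
\item[{\rm(a)}] Solvability of {\rm(\ref{low})} is equivalent to each of the conditions
\begin{align}
&EAE\geL0\quad\text{and}\quad r(EAE)=r(EA); \label{c1}\\
&i_+(M)=r[\,A,\,B\,]\quad\text{and}\quad i_-(M)=r(B). \label{c2}
\end{align}
When they hold, the members of ${\cal S}_2$ and the Hermitian solutions of {\rm(\ref{low})} are exactly the matrices
\begin{align}
Z&=\Phi-BUU^*B^*, \label{Z2}\\
X&=B^\dag\Phi(B^\dag)^*-UU^*+F_BV+V^*F_B, \label{X2}
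\end{align}
respectively, with $U,V\in\C^{n\times n}$.
\item[{\rm(b)}] Under {\rm(\ref{c1})}, $\Phi$ is the greatest member of ${\cal S}_2$, and
\begin{align*}
&i_+(\Phi)=i_+(A)+r(B)-r[\,A,\,B\,],\qquad i_-(\Phi)=i_-(A),\\
&i_+(A-\Phi)=r(A-\Phi)=r[\,A,\,B\,]-r(B).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
By (\ref{M}), each of (\ref{c1}) and (\ref{c2}) says that
\begin{equation}
i_-(EAE)=0,\qquad i_+(EAE)=r[\,A,\,B\,]-r(B). \label{c3}
\end{equation}
These conditions are necessary by Lemma \ref{key}(a). Suppose that they hold. Lemma \ref{key}(b) gives $\Phi=\cp{N}\in{\cal S}$ and $i_-(A-Z)=i_-(\Phi-Z)$ for $Z\in{\cal S}$. So ${\cal S}_2$ consists of the matrices $\Phi-D$ with $D\in{\cal S}$ and $D\geL0$. In particular it is nonempty, and $\Phi$ is its greatest member. These $D$ are exactly the matrices $BUU^*B^*$, as one sees by factoring $B^\dag D(B^\dag)^*=UU^*$. This proves (\ref{Z2}), and Lemma \ref{hom} gives (\ref{X2}). The formulas in (b) are the cases $Z=0$ and $Z=\Phi$ of (\ref{add}), combined with (\ref{c3}).
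\end{proof}

\section{Equality of the two shorted matrices of $A$ relative to $\R(B)$}

We now prove the main theorem, without using Sections 3 and 4.

\begin{theorem}\label{T5}
Let $A\in\Herm{m}$ and $B\in\C^{m\times n}$, and suppose that {\rm(\ref{low})} is solvable. Then ${\cal S}_1$ has exactly one member of largest rank, ${\cal S}_2$ has a greatest member, and
\begin{align*}
\phi^-(A\,|\,B)=\phi^{\rm L}(A\,|\,B)
&=\widehat BF_H(F_H\widehat B^*A^\dag\widehat BF_H)^\dag F_H\widehat B^*\\
&=A-AE_B(E_BAE_B)^\dag E_BA .
\end{align*}
\end{theorem}

\begin{proof}
By Lemma \ref{key} and (\ref{dict}), both closed forms equal the matrix $\Phi=\cp{N}\in{\cal S}$, and $i_-(EAE)=0$. For $Z\in{\cal S}$, formula (\ref{add}), applied to $Z$ and to $0$, gives
\[
i_-(A-Z)=i_-(\Phi-Z),\qquad r(A)-r(A-Z)=r(\Phi)-r(\Phi-Z).
\]
By the definitions of the two orderings, therefore,
\begin{equation}
Z\leL A\iff Z\leL\Phi,\qquad\quad Z\leM A\iff Z\leM\Phi. \label{both}
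\end{equation}
So $\Phi$ is the greatest member of ${\cal S}_2$. It also lies in ${\cal S}_1$, and every other $Z\in{\cal S}_1$ has $r(Z)=r(\Phi)-r(\Phi-Z)<r(\Phi)$.
\end{proof}

The second equivalence in (\ref{both}) and the equality of the closed forms used only the condition $r(EAE)=r(EA)$. This condition is also necessary for the closed forms to agree, since (\ref{sum}) implies $EA=EAE(EAE)^\dag EA$. Without it, the shorted matrix in the minus ordering need not be unique. For example, let $A=\diag(1,1,-1)$ and $B=[\,e_1,\,e_2+e_3\,]$, where $e_1,e_2,e_3$ is the standard basis. The largest rank in ${\cal S}_1$ is then $r(N^*AN)=1$, and it is attained by $vv^*=\cp{Av}$ for every $v=e_1+t(e_2+e_3)$ with $t\in\C$.

\end{document}
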